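# Portfolio Selection under Arbitrary Market Dynamics: Out-of-Sample Guarantees for a Penalized Moment-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Moment-based Distributionally Robust Optimization (DRO) reports a worst-case loss computed from an estimated mean and covariance. We ask whether realized losses respect these reports when the model is re-solved every period and returns need not be independent, mixing or stationary. For nonnegative convex losses of at most quadratic growth, a log-determinant penalty on the moments gives such a guarantee. With $n$ assets, penalty parameter $k$ and exponentially weighted moments of memory $N$, the long-run average of $k\log(1+\text{loss}/k)$ exceeds that of the classical DRO value by at most $k(n+1)/N$, on every return path that meets a mild growth condition. Over this class of problems, as $n$ and $N$ grow proportionally, no rule has a better guarantee of this form even for independent and identically distributed returns. In a CVaR example, every deterministic fixed-bound rule that breaks ties toward cash suffers a gap that does not vanish with $N$. Finally, for bounded returns, a limiting profile of weights on past data allows decisions that are both nearly optimal for the estimated moments and valid on every path if and only if it is geometrically infinitely divisible. Exponential weights qualify, and rolling windows do not.

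**Keywords** Portfolio selection · Model uncertainty · Distributionally robust optimization · Penalty method · Out-of-sample guarantee

## 1 Introduction

An investor rarely knows the distribution of asset returns but can usually estimate its first two moments. Moment-based DRO evaluates a portfolio under the worst distribution with those moments. The approach goes back to Scarf [19] and was developed for portfolios by El Ghaoui, Oks, and Oustry [8] and Popescu [18]. Since the moments are themselves estimates, Delage and Ye [7] let them range over a confidence region with a fixed bound.

Li and Kwon [14] argued that a fixed bound is either too cautious or too exposed when moments take extreme values. They proposed to penalize moment discrepancy, so that the bound is chosen within the optimization. For a single decision they related the penalized and bounded models by Lagrangian duality. In a fourteen-year backtest, however, holding the penalty fixed generally did better than holding the bound fixed, and most clearly in volatile markets. Two questions remain. Does a penalty provably achieve something that a fixed bound cannot? And can the value reported by a moment-based model be trusted in a market whose moments keep changing?

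Existing guarantees rest on a probabilistic model of the data. Those of Delage and Ye [7] and of Comden, Zamzam, and Bernstein [6] need independent samples and bounded support. The empirical Chebyshev inequality of Stellato, Van Parys, and Goulart [22] and the covariance bounds of Oliveira [16] and Yaskov [26] weaken the tail assumptions but keep independence. Sutter, Van Parys, and Kuhn [23] allow dependence within parametric families that obey a large deviation principle.

In this paper we answer both questions without a probabilistic model, for nonnegative convex losses of at most quadratic growth.

- We give a penalized model whose realized losses are bounded, on average over time, by the classical DRO values plus an explicit error (Theorem 1). Large losses enter through a logarithm. Suppose that the loss lies in $[0,1]$, returns grow subexponentially and the reported values average at most $\varepsilon$. Then a suitable penalty keeps the long-run average loss below $\varepsilon+\sqrt{2\varepsilon c}+c/3$, where $c=(n+1)/N$.
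- For exponential weights and large $n$ and $N$, these are the best guarantees of their form over this class of problems, even if returns are independent and identically distributed (i.i.d.) (Theorem 2). In this sense, arbitrary dependence and regime changes cost nothing.
- Deterministic fixed-bound rules that break ties toward cash fail in a CVaR problem with one risky asset, whatever the shape of the bound (Theorem 5).
- For bounded returns, we determine exactly which limiting profiles of weights on past data can be used (Theorem 6).

Several ingredients come from elsewhere. In dual form, our rule is follow-the-regularized-leader [4] with a barrier regularizer [1]. The log-determinant regularizer appears in [5, 15]. Telescoping determinants are used in online regression [2, 25], including with discounting [11]. The path in Theorem 5 adapts the standard counterexample to follow-the-leader [4]. The spectrum of exponentially weighted covariance matrices was studied by Pafka, Potters, and Kondor [17], and the integral inequality behind Theorem 6 is of the kind considered by Zames and Falb [27]. Regret bounds compare a rule with decisions chosen in hindsight, while adaptive conformal inference [9] corrects a forecast using its past errors. Our benchmark is the value that the moment-based model reports in advance.

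Section 2 presents the model. Section 3 proves the guarantee and its optimality. Section 4 treats the choice of the penalty parameter, other moment structures and factor models. Section 5 makes the comparison with fixed bounds and rolling windows.

## 2 A Penalized Moment-Based Model with Rebalancing

Let $w\in\mathbb R^n$ be the vector of returns and $G(x,w)$ the loss of a decision $x\in\mathcal X$. We make the following assumptions throughout.

- The set $\mathcal X$ is a nonempty compact convex subset of a Euclidean space, or the set of probability measures on a nonempty compact subset of one.
- The function $G$ is Borel, and it is convex and lower semicontinuous in $x$.
- For some $C$, we have $0\le G(x,w)\le C(1+\|w\|^2)$.

Put $d=n+1$ and $\phi(w)=(1,w^T)^T$. The moment matrix of a nonnegative measure $Q$ is $M(Q)=\int\phi\phi^T\,dQ$. For a probability measure it encodes the mean and covariance. With $\bullet$ denoting the Frobenius inner product, define for $M\succeq0$

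$$F(x,M)=\sup\Big\{\int G(x,w)\,dQ:\ M(Q)=M\Big\},$$

$$\mathcal K_x=\{\Lambda=\Lambda^T:\ \phi(w)^T\Lambda\phi(w)\ge G(x,w)\ \ \forall w\},\qquad \mathcal K=\bigcup_{x\in\mathcal X}\mathcal K_x,\qquad V(M)=\inf_{\Lambda\in\mathcal K}\Lambda\bullet M.$$

Duality for moment problems [20] states that $F(x,M)=\inf_{\Lambda\in\mathcal K_x}\Lambda\bullet M$ whenever $M\succ0$. In that case $V(M)=\inf_xF(x,M)$ is the classical DRO value.

Our assumptions make $\mathcal K$ nonempty, closed and convex. Its elements are positive semidefinite because $G\ge0$, and it is closed under adding positive semidefinite matrices. The function $V$ is therefore nonnegative, concave, positively homogeneous and nondecreasing in the semidefinite order.

### 2.1 Motivation

In period $t$ the investor chooses $x_t$, observes $w_t$ and incurs $G_t=G(x_t,w_t)$. Fix an initial guess $M_0\succ0$ that is the moment matrix of a probability measure. Put $Z_t=\phi(w_t)\phi(w_t)^T$ for $t\ge1$ and $Z_t=M_0$ for $t\le0$. Given weights $a_j\ge0$ that sum to one, the estimate available in period $t$ is

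$$\hat M_t=\sum_{j\ge1}a_jZ_{t-j}.$$

We would like the average of $G_t$ to be no larger than that of $V(\hat M_t)$. The classical model can miss this by a factor of $n$.

**Example 1** Let $\mathcal X$ be the unit simplex and $G(x,w)=\sum_ix_iw_i^2$. The classical model always has an optimal vertex $x_t$. If it is chosen and $w_t=x_t$, then $G_t=1$, while $V(\hat M_t)\le1/n+o(1)$.

The weights will matter as much as the decision rule. For $N>0$, put $\delta=1-e^{-1/N}$. We call the weights *compound geometric with memory $N$* if

$$a=\sum_{i\ge1}\delta(1-\delta)^{i-1}\pi^{*i}$$

for a probability distribution $\pi$ on $\{1,2,\dots\}$ with finite mean $\ell$. Here $*$ denotes convolution. Since $a=\delta\pi+(1-\delta)\pi*a$, we have

$$\hat M_t=\sum_{j\ge1}\pi_jD_{t-j},\qquad D_t:=(1-\delta)\hat M_t+\delta Z_t, \tag{1}$$

with $D_t=M_0$ for $t\le0$. By induction, all these matrices are positive definite.

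The case $\pi_1=1$ gives the *exponential weights* $a_j=\delta(1-\delta)^{j-1}$ familiar from RiskMetrics. Positive log-convex weights with finite mean lag, such as finite mixtures of exponentials, are also covered. Indeed, Kaluza's theorem [12] says that $1-1/U(z)$ has nonnegative coefficients if $U(z)=1+\sum_{j\ge1}u_jz^j$ has positive log-convex coefficients. Take $u_j=a_ja_2/a_1^2$ and $\delta=1/U(1)$. Then $(1-1/U)/(1-\delta)$ generates the required $\pi$.

### 2.2 The Penalized Model

For $B\succ0$ and $\kappa>0$, consider

$$(P_\kappa)\qquad \min_{x\in\mathcal X}\ \sup_{Q:\,M(Q)\prec B}\Big\{\int G(x,w)\,dQ-P_\kappa(M(Q)\mid B)\Big\},$$

where $P_\kappa(M\mid B)=-\kappa\log\det(I-B^{-1}M)$.

As in [14], the adverse moments are chosen subject to a convex penalty and a hard outer bound. Our penalty differs in two ways. It is a barrier at the outer bound rather than a distance to a confidence region. It also acts on the total mass of $Q$, which is treated as one more moment. Multiplying $B$ and $\kappa$ by the same positive number leaves the optimal decisions unchanged.

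We solve $(P_\kappa)$ through the problem

$$(D_\kappa)\qquad \min\ \Lambda\bullet B-\kappa\log\det\Lambda\quad\text{subject to}\quad x\in\mathcal X,\ \ \Lambda\in\mathcal K_x,\ \ \Lambda\succ0,$$

and analyze it through the concave function

$$\Psi(B)=\sup_{0\preceq M\prec B}\{V(M)+\kappa\log\det(B-M)\}.$$

Taking $M=0$ for the lower bound, and using monotonicity for the upper bound, we get

$$\kappa\log\det B\le\Psi(B)\le V(B)+\kappa\log\det B. \tag{2}$$

**Lemma 1** *Problem $(D_\kappa)$ has an optimal solution $(x,\Lambda)$. For any such solution, put $R=\kappa\Lambda^{-1}$ and $M^*=B-R$. Then:*

*(a) $M^*\succeq0$ and $V(M^*)=\Lambda\bullet M^*$.*

*(b) $F(x,B)\le\Lambda\bullet B=V(M^*)+\kappa d\le V(B)+\kappa d$.*

*(c) $\Psi(B)=V(M^*)+\kappa\log\det R$, and $\Psi(B')\le\Psi(B)+\Lambda\bullet(B'-B)$ for all $B'\succ0$.*

*(d) Problems $(P_\kappa)$ and $(D_\kappa)$ have the same optimal decisions.*

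*Proof* The objective of $(D_\kappa)$ has compact sublevel sets in $\Lambda$. The closed set $\mathcal K$ contains a positive definite matrix, so a minimizer exists. The first-order condition is $(\Lambda'-\Lambda)\bullet M^*\ge0$ for all $\Lambda'\in\mathcal K$. This gives $V(M^*)=\Lambda\bullet M^*$. It also gives $M^*\succeq0$, because $\Lambda'-\Lambda$ can be any positive semidefinite matrix. Part (b) follows from $\Lambda\bullet R=\kappa d$.

For $0\preceq M\prec B'$, concavity of $\log\det$ yields

$$V(M)+\kappa\log\det(B'-M)\le\Lambda\bullet M+\kappa\log\det R+\Lambda\bullet(B'-M-R).$$

The right side equals $V(M^*)+\kappa\log\det R+\Lambda\bullet(B'-B)$. Equality holds when $B'=B$ and $M=M^*$, which proves (c).

For (d), fix any $x$ and apply (a)–(c) with $\mathcal K_x$ in place of $\mathcal K$. Weak duality bounds the supremum in $(P_\kappa)$ by $\Psi(B)-\kappa\log\det B$. Strong duality at $M^*+\eta I$, with $\eta\downarrow0$, shows that the two are equal. By (c), this value differs from the minimum over $\Lambda\in\mathcal K_x$ in $(D_\kappa)$ by a constant that does not depend on $x$. ∎

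For a nonnegative piecewise-linear loss $G(x,w)=\max_j\{s_jw^Tx+b_j\}$, the condition $\Lambda\in\mathcal K_x$ reads

$$\Lambda\succeq\begin{pmatrix}b_j&s_jx^T/2\\ s_jx/2&0\end{pmatrix}\quad\text{for all }j.$$

If $\mathcal X$ is semidefinite representable, $(D_\kappa)$ is then a determinant maximization problem [24] of the same size as the classical semidefinite program.

**Remark 1** Lower semicontinuous losses that are not convex, such as the shortfall indicator $\mathbf 1\{w^Tx<b\}$, are covered by randomizing the decision. So are nonconvex compact feasible sets. Randomization can only lower $V$, and $G_t$ then denotes the mean loss over the investor's draw. We make no tractability claim for this case.

## 3 Out-of-Sample Guarantees and Their Optimality

For $k>0$, the *penalized rule* takes $x_t$ optimal for $(P_\kappa)$ with $B=\hat M_t$ and $\kappa=k\delta$. Write

$$h_k(g)=k\log(1+g/k),\qquad h_0=0.$$

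Since $g-g^2/(2k)\le h_k(g)\le g$, this transformation matters only for losses that are not small relative to $k$.

### 3.1 A Guarantee on Every Return Path

The main step shows that a large loss forces a large increase in $\Psi$.

**Lemma 2** *Let $x$ be optimal for $(P_\kappa)$ with $\kappa=k\delta$. For any $w$, put $D=(1-\delta)B+\delta\phi(w)\phi(w)^T$. Then*

$$h_k(G(x,w))\le V(B)+\frac{kd}{N}+\frac{\Psi(D)-\Psi(B)}{\delta}.$$

*Proof* Use the notation of Lemma 1 and write $\phi=\phi(w)$. The matrix $(1-\delta)M^*$ is feasible in the definition of $\Psi(D)$. By the matrix determinant lemma,

$$\begin{aligned}\Psi(D)&\ge(1-\delta)V(M^*)+\kappa\log\det\big((1-\delta)R+\delta\phi\phi^T\big)\\&=\Psi(B)-\delta V(M^*)-\frac{\kappa d}{N}+\kappa\log\Big(1+\frac{\phi^T\Lambda\phi}{(1-\delta)k}\Big).\end{aligned}$$

Now use $\phi^T\Lambda\phi\ge G(x,w)$ and $V(M^*)\le V(B)$, and divide by $\delta$. ∎

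**Theorem 1** *Let the weights be compound geometric with memory $N$. On every sequence of returns, the penalized rule satisfies $F(x_t,\hat M_t)\le V(\hat M_t)+kd/N$ for all $t$. Moreover, for every horizon $H$,*

$$\sum_{t=1}^Hh_k(G_t)\le\sum_{t=1}^HV(\hat M_t)+\frac{kd}{N}H+E_H, \tag{3}$$

*where*

$$E_H=\ell\max_{0\le s\le H}\Big\{\frac{V(D_s)}{\delta}+k\log\frac{\det D_s}{\det M_0}\Big\}.$$

*We have $E_H=o(H)$ if $\|w_t\|^2=o(t)$. For bounded $G$, it suffices that $\log(1+\|w_t\|)=o(t)$.*

*Proof* The first claim follows from Lemma 1(b) and $\delta\le1/N$. Put $\tilde\Psi=\Psi-\Psi(M_0)$. By (1) and concavity, $\tilde\Psi(\hat M_t)\ge\sum_{j<t}\pi_j\tilde\Psi(D_{t-j})$. Hence

$$\sum_{t=1}^H\big[\Psi(D_t)-\Psi(\hat M_t)\big]\le\sum_{s=1}^H\Big(\sum_{j>H-s}\pi_j\Big)\tilde\Psi(D_s)\le\ell\max_{0\le s\le H}\tilde\Psi(D_s).$$

By (2), the last expression is at most $\delta E_H$. Summing Lemma 2 over $t$ gives (3).

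Let $b_H=\max_{0\le t\le H}\operatorname{tr}Z_t$. For $s\le H$ we have $\operatorname{tr}D_s\le b_H$, so $\log\det D_s\le d\log b_H$ and $V(D_s)\le\min\{Cb_H,\sup G\}$. This proves the claims about $E_H$. ∎

For bounded losses the logarithm can be removed.

**Corollary 1** *Suppose that $0\le G\le1$. Put $c=d/N$, fix $\varepsilon>0$, and let $p>\varepsilon$ solve*

$$p\log(p/\varepsilon)-p+\varepsilon=c. \tag{4}$$

*Then $p\le\varepsilon+\sqrt{2\varepsilon c}+c/3$. The penalized rule with $k=\varepsilon/(p-\varepsilon)$ has the following properties.*

*(a) Let the weights be compound geometric with memory $N$. On every path with $\log(1+\|w_t\|)=o(t)$ and $\limsup_H\frac1H\sum_{t\le H}V(\hat M_t)\le\varepsilon$, we have $\limsup_H\frac1H\sum_{t\le H}G_t\le p$.*

*(b) Let $(w_t)_{t\in\mathbb Z}$ be any strictly stationary process with $\mathbb E\log(1+\|w_t\|)<\infty$. Form $\hat M_t$ from the infinite past with exponential weights of memory $N$, and suppose that $\hat M_t\succ0$ almost surely. Select $x_t$ as a fixed Borel function of $\hat M_t$. If $\mathbb EV(\hat M_t)\le\varepsilon$, then $\mathbb EG(x_t,w_t)\le p$.*

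*Proof* By concavity, $h_k(g)\ge gk\log(p/\varepsilon)$ on $[0,1]$. By (4), $\varepsilon+kc=pk\log(p/\varepsilon)$. Thus (a) follows from (3).

In (b), the Borel–Cantelli lemma gives $\log(1+\|w_t\|)=o(|t|)$ almost surely. Apply Theorem 1 with initial guess $\hat M_1$. The bounded stationary sequence $Y_t=G_tk\log(p/\varepsilon)-V(\hat M_t)$ then has limiting average at most $kc$. Fatou's lemma gives $\mathbb EY_t\le kc$, which proves (b).

Finally, (4) implies $\theta(p-\varepsilon)\le c+\varepsilon(e^\theta-1-\theta)$ for all $\theta>0$. Use $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$ with $1/\theta=1/3+\sqrt{\varepsilon/(2c)}$ to obtain the bound on $p$. ∎

Part (b) is a guarantee for the next period. It needs neither mixing nor a finite mean.

**Remark 2** The reported values are not too cautious. Let $\bar M_H=\frac1H\sum_{t=1}^HZ_t$. Concavity and monotonicity give

$$\frac1H\sum_{t=1}^HV(\hat M_t)\le V\Big(\bar M_H+\frac{\ell}{\delta H}M_0\Big).$$

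Up to the initial guess, this is the DRO value of an investor who is told the realized moments in advance. With exponential weights, both this bound and (3) can be restarted at any date, so they apply to each market regime separately.

### 3.2 Optimality of the Guarantee

One might expect i.i.d. returns to allow a smaller error, or a milder transformation than $h_k$. The following problem rules out both.

Fix $c>0$ and use exponential weights with $N=d/c$. With $r=\lceil\sqrt n\rceil$, let

$$\mathcal X=\{A:\ 0\preceq A\preceq I/r,\ \operatorname{tr}A=1\},\qquad G(A,w)=w^TAw. \tag{5}$$

This is a diversified short position in variance contracts on baskets of assets. Let $\nu$ be a law with bounded support in $[0,\infty)$. Take $w_t=\sqrt{\xi_t}\,z_t$, where all $\xi_t\sim\nu$ and $z_t\sim\mathcal N(0,I)$ are independent. Define

$$v(\nu)=\max_{k\ge0}\Big\{\int h_k\,d\nu-kc\Big\}.$$

A *rule* is any measurable choice of $x_t$ from past returns. It may depend on $\nu$.

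**Lemma 3** *There are numbers $\eta_n\to0$, depending only on $\nu$ and $c$, such that for every rule and every 1-Lipschitz function $h$, almost surely,*

$$\liminf_H\frac1H\sum_{t\le H}h(G_t)\ge\int h\,d\nu-\eta_n,\qquad \limsup_H\frac1H\sum_{t\le H}V(\hat M_t)\le v(\nu)+\eta_n.$$

*Proof* See Appendix A.1.

**Theorem 2** *Fix $c>0$ and a Lipschitz function $h:[0,\infty)\to\mathbb R$. Suppose that, for every law $\nu$ on at most two points and every $\eta>0$, there are infinitely many $n$ for which some rule in problem (5) achieves*

$$\limsup_H\frac1H\sum_{t\le H}\big[h(G_t)-V(\hat M_t)\big]\le\eta$$

*with positive probability. Then there is $k\ge0$ such that $h(g)\le h_k(g)-kc$ for all $g\ge0$.*

*Proof* By Lemma 3, $\int h\,d\nu\le v(\nu)$ for every such $\nu$. The function $k\mapsto h_k(g)-kc$ is continuous and concave. It vanishes at $0$ and is at most $g-kc$. Hence

$$I_g=\{k\ge0:\ h_k(g)-kc\ge h(g)\}$$

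is compact and convex. Given $g$ and $g'$, apply the minimax theorem to $k\in[0,\max(g,g')/c]$ and the laws $\nu$ on $\{g,g'\}$. It gives

$$\max_k\min_\nu\int(h_k-kc-h)\,d\nu=\min_\nu\Big\{v(\nu)-\int h\,d\nu\Big\}\ge0,$$

so $I_g\cap I_{g'}\ne\emptyset$. Compact intervals that intersect pairwise have a common point. ∎

Thus any guarantee of this form that holds for i.i.d. returns is either trivial ($k=0$) or implied by the one in Theorem 1.

**Remark 3** For each $k>0$, the error $kd/N$ is already forced by normal returns. Choose $g$ with $\log(1+g/k)-g/(k+g)=c$, and let $\nu$ be the point mass at $g$. Then $v(\nu)=h_k(g)-kc$, and Lemma 3 applies.

Equation (4) is likewise sharp in this limit when $p\le1$. Use the loss $\min\{1,w^TAw\}$ with randomized decisions, and let $\nu$ be Bernoulli with mean $p$. Capping the loss can only lower $V$. We have $v(\nu)=\varepsilon$, while every rule has average loss at least $p-o(1)$.

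## 4 Variations and Extensions

### 4.1 Endogenous Choice of the Penalty Parameter

Corollary 1 tunes $k$ to a target $\varepsilon$. For bounded losses, the investor can instead update $k$ by comparing realized and reported losses. Put

$$g_t(\theta)=\log(1+\theta G_t)-\theta V(\hat M_t).$$

Start from $\theta_1=1$, and let $\theta_{t+1}$ be the projection of $\theta_t+g_t'(\theta_t)/\sqrt t$ onto $[(t+1)^{-1},(t+1)^{1/8}]$. In period $t$, use the penalized rule with $k=1/\theta_t$.

**Theorem 3** *Suppose that $0\le G\le1$, the weights are exponential and $\log(1+\|w_t\|)=o(t)$. Then this single rule satisfies*

$$\limsup_H\frac1H\sum_{t\le H}\big[h_k(G_t)-V(\hat M_t)\big]\le\frac{kd}{N}\qquad\text{for every }k>0.$$

*If $(p,\varepsilon)$ is a limit point of the averages of $(G_t,V(\hat M_t))$ and $p>\varepsilon$, then $\varepsilon>0$ and $p\log(p/\varepsilon)-p+\varepsilon\le d/N$.*

*Proof* See Appendix A.2.

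### 4.2 Other Moment Structures

Inequality (3) assumes nothing about the path, so $w_t$ may be replaced by any vector of features of the returns. In particular, consider the positive and negative parts $(w^+,w^-)$ used in [14]. Then $d=2n+1$, and $V$ becomes the usual upper bound in which the support of $(w^+,w^-)$ is relaxed. Theorem 1 holds with this $V$.

### 4.3 Factor Models

The error $kd/N$ is large when the assets outnumber the effective observations. Adding $\gamma I$ to the estimated covariance $\hat\Sigma_t$, with $\gamma>0$, replaces $d$ by

$$d_t=1+\operatorname{tr}\big[\hat\Sigma_t(\hat\Sigma_t+\gamma I)^{-1}\big].$$

If $\hat\Sigma_t$ is the sum of a rank-$m$ factor covariance and a residual covariance $\Delta$, then $d_t\le1+m+\operatorname{tr}\Delta/\gamma$.

**Theorem 4** *Use exponential weights. Put $\delta'=\delta/(1-\delta)$, $\Gamma=\operatorname{diag}(0,\gamma I)$ and $B_t=\hat M_t+\Gamma$. Let $x_t$ solve $(P_\kappa)$ with $B=B_t$ and $\kappa=k\delta'$. Then, on every path,*

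$$\sum_{t=1}^Hh_k(G_t)\le\sum_{t=2}^{H+1}\big[V(B_t)+k\delta'd_t\big]+\frac{V(B_{H+1})}{\delta'}+k\log\frac{\det B_{H+1}}{\det B_1}.$$

*Proof* Let $\Lambda_t$ and $M_t^*$ be as in Lemma 1. Note that $B_t+\delta'Z_t=B_{t+1}+\delta'\hat M_{t+1}$. We bound $\Psi$ at this matrix from below by using $M_t^*$, and from above by Lemma 1(c):

$$\Psi(B_t)+\kappa\log(1+G_t/k)\le\Psi(B_{t+1})+\delta'\Lambda_{t+1}\bullet\hat M_{t+1}.$$

Since $\Lambda_t=\kappa(B_t-M_t^*)^{-1}\succeq\kappa B_t^{-1}$, Lemma 1(b) gives

$$\Lambda_t\bullet\hat M_t\le V(B_t)+\kappa(d-B_t^{-1}\bullet\Gamma)=V(B_t)+\kappa d_t.$$

The equality holds because the lower right block of $B_t^{-1}$ is $(\hat\Sigma_t+\gamma I)^{-1}$. Sum over $t$ and use (2). ∎

## 5 Comparison with Fixed Bounds and Rolling Windows

The experiments in [14] minimize CVaR, compare penalties with fixed bounds, and estimate moments from a rolling window. We now examine these choices analytically. Fix $\alpha\in(0,1/2]$ and consider one risky asset together with cash:

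$$G((x,\tau),w)=2+\tau+\frac1\alpha(-xw-\tau)_+,\qquad (x,\tau)\in[0,1]\times[-2,0]. \tag{6}$$

This is the usual CVaR objective at tail level $\alpha$, shifted to be nonnegative. Holding cash means $(x,\tau)=(0,0)$.

### 5.1 Fixed Bounds

A *fixed-bound rule* selects a set $\mathcal Q_t$ of distributions as any deterministic function of past returns, and minimizes $\sup_{Q\in\mathcal Q_t}\mathbb E_QG$. We require only that $\mathcal Q_t$ contain a distribution with mean at most $1$, and that the rule hold cash whenever cash is optimal. For estimated means in $[-1,1]$, this covers the models of [7] and [18] with any sequence of radii.

**Theorem 5** *In problem (6), for any weights and any fixed-bound rule, there is a path in $\{-1,1\}$ on which*

$$\liminf_H\frac1H\sum_{t\le H}\big[G_t-V(\hat M_t)\big]\ge\frac\alpha4.$$

*For compound geometric weights with memory $N$, the penalized rule with $k=3\sqrt N/(2\alpha)$ keeps the limit superior of this average at most $6/(\alpha\sqrt N)$ on every path in $[-1,1]$.*

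*Proof* The function $J(x,\tau)=\sup_{Q\in\mathcal Q_t}\mathbb E_QG-2$ is positively homogeneous. It satisfies $J\ge-\tau(1/\alpha-1)-x/\alpha$. If $J(x,\tau)<0$, then $x>0$ and $\tau>-2x$, so $(1,\tau/x)$ is feasible. It is strictly better unless $x=1$. The rule therefore either holds cash or invests fully.

Let $w_t=-1$ when it invests and $w_t=1$ otherwise. If it invests in a fraction $p_H$ of the first $H$ periods, the average of $G_t$ is at least $2+p_H$.

Holding cash shows that $V(\hat M_t)\le2$. The decision $(1,-1/2)$ has the quadratic majorant $3/2+(1-w)^2/(2\alpha)$, so the average of $V(\hat M_t)$ is also at most $3/2+2p_H/\alpha+o(1)$. The gap is thus at least

$$p_H+\big(1/2-2p_H/\alpha\big)_+-o(1)\ge\alpha/4-o(1).$$

For the penalized rule, $G_t\le3/\alpha$ and $d=2$. Theorem 1 bounds the limiting gap by $9/(2k\alpha^2)+2k/N=6/(\alpha\sqrt N)$. ∎

This is consistent with the single-period duality between penalties and bounds. In (6), a fractional position is optimal for a bounded model only when that model is indifferent between it and cash. The penalty determines which position to take, and the corresponding bound does not.

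### 5.2 Which Weights Can Be Used

Call a probability law $\rho$ on $[0,\infty)$ a *safe profile* for a problem if there are weights $a^{(m)}$, scales $L_m\to\infty$, rules, and numbers $\epsilon_m\to0$ with the following properties as $m\to\infty$.

(i) We have $\max_ja_j^{(m)}\to0$, and the law that puts mass $a_j^{(m)}$ at $j/L_m$ converges weakly to $\rho$.

(ii) On every path with $\|w_t\|\le1$, we have $F(x_t,\hat M_t)\le V(\hat M_t)+\epsilon_m$ for all $t$.

(iii) On every such path, $\limsup_H\frac1H\sum_{t\le H}[G_t-V(\hat M_t)]\le\epsilon_m$.

The rules may use any penalty and the entire history. Condition (ii) only asks that their decisions be nearly optimal for the estimated moments.

Following Klebanov, Maniya, and Melamed [13], we call $\rho$ *geometrically infinitely divisible* if, for every $\delta\in(0,1)$, there is a law $\vartheta$ on $[0,\infty)$ with $\rho=\sum_{i\ge1}\delta(1-\delta)^{i-1}\vartheta^{*i}$.

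**Theorem 6** *The following statements are equivalent.*

*(a) The law $\rho$ is geometrically infinitely divisible.*

*(b) It is a safe profile for every problem that satisfies the assumptions of Section 2.*

*(c) It is a safe profile for problem (6).*

*Proof* See Appendix A.3.

Suppose that $\rho$ is safe and is not the point mass at zero. Take $\delta=1/2$ and $b>0$ with $q=\vartheta([b,\infty))>0$. Then $\rho([ib,\infty))\ge(q/2)^i$ for all $i$, so $\rho$ cannot decay faster than exponentially. In particular, equally weighted and linearly tapered rolling windows are unsafe, whatever penalty is used.

## 6 Conclusion and Future Work

With a log-determinant penalty and compound geometric weights, the values reported by a moment-based model bound its realized losses in the sense of (3), on every return path. For exponential weights, the error is asymptotically the one that i.i.d. returns already force. The CVaR example shows that neither the penalty nor a restriction on the weights can simply be dropped.

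The guarantees concern time averages or stationary expectations, and they require a loss that is bounded below. Their optimality is over the whole class of problems and is witnessed by a quadratic loss. For a convex function of a single portfolio return, a better dependence on $n$ may be possible. We leave this question, and tests on market data, for future work.

## A Appendix

### A.1 Proof of Lemma 3

Let $\bar\xi$ bound the support of $\nu$. Given the past, $z_t^TA_tz_t$ has mean $1$ and variance $2\operatorname{tr}A_t^2\le2/r$. The conditional mean of $h(G_t)$ is therefore within $\bar\xi\sqrt{2/r}$ of $\int h\,d\nu$. The strong law for martingale differences with bounded variance proves the first claim.

For $S\succeq0$, let $\bar\lambda(S)$ be the mean of its $r$ smallest eigenvalues. This function is 1-Lipschitz in the operator norm, and $V(\hat M_t)$ is its value at the lower right block of $\hat M_t$. The effect of $M_0$ decays geometrically. By the ergodic theorem, the average of $V(\hat M_t)$ converges almost surely to $\mathbb E\bar\lambda(S)$, where

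$$S=\sum_{j\ge1}\delta e^{-(j-1)/N}\xi_jz_jz_j^T.$$

It remains to show that $\limsup_n\mathbb E\bar\lambda(S)\le v(\nu)$.

Split the sum into blocks of length $\lceil N\rceil$. A standard Gaussian $n\times\lceil N\rceil$ matrix has expected squared norm $O(n+N)$. Hence $\mathbb E\|S\|\le C_1$, with $C_1$ independent of $n$. Fix $L>0$, and let $S'$ be the sum of the first $\lceil LN\rceil$ terms. Then $\mathbb E\|S-S'\|\le C_1e^{-L}$.

We use the Marchenko–Pastur theorem in the form given by Silverstein and Bai [21]. Let the variables $y_j\ge0$ be independent of the $z_j$. Suppose that $J/n\to\beta>0$ and that the empirical law of $y_1,\dots,y_J$ converges almost surely to the law of $y$. Then the spectral distribution of $\frac1n\sum_{j\le J}y_jz_jz_j^T$ converges almost surely to a law $\sigma$ on $[0,\infty)$. Its transform $m(\zeta)=\int(\lambda-\zeta)^{-1}d\sigma(\lambda)$ satisfies

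$$\zeta=-\frac1{m(\zeta)}+\beta\,\mathbb E\frac{y}{1+ym(\zeta)},\qquad\operatorname{Im}\zeta>0.$$

For $S'$, this applies with $\beta=L/c$ and $y=ce^{-s}\xi$, where $s$ is uniform on $[0,L]$ and independent of $\xi$.

Let $\lambda_-=\min\operatorname{supp}\sigma$. For real $\zeta<\lambda_-$, we have $m=m(\zeta)>0$, and the equation extends by continuity. With $k=1/(cm)$, it gives

$$\zeta\le-\frac1m+\mathbb E\int_0^\infty\frac{e^{-s}\xi}{1+cme^{-s}\xi}\,ds=\int h_k\,d\nu-kc\le v(\nu).$$

Thus $\lambda_-\le v(\nu)$. Since $r/n\to0$, it follows that $\limsup_n\bar\lambda(S')\le v(\nu)$ almost surely. The variables $\bar\lambda(S')\le\operatorname{tr}S'/n$ are bounded in $L^2$, so the same bound holds for their expectations. Let $L\to\infty$. ∎

### A.2 Proof of Theorem 3

With $\kappa=\delta/\theta$, write $\Psi(B)/\kappa=\log\det B+U_\theta(B)$, where

$$U_\theta(B)=\sup_{0\preceq M\prec B}\Big\{\frac{\theta V(M)}\delta+\log\det(I-B^{-1}M)\Big\}.$$

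For $B=\hat M_t$, every feasible $M$ has $0\le V(M)\le1$. Hence $0\le U_\theta\le\theta/\delta$ and $|U_\theta-U_{\theta'}|\le|\theta-\theta'|/\delta$. Multiply Lemma 2 by $\theta_t$ and sum to get

$$\sum_{t\le H}g_t(\theta_t)\le\frac{dH}N+\log\frac{\det\hat M_{H+1}}{\det M_0}+\frac1\delta\Big(\theta_H+\sum_{t<H}|\theta_{t+1}-\theta_t|\Big).$$

The projection intervals are nested and $|g_t'|\le1$, so $|\theta_{t+1}-\theta_t|\le t^{-1/2}$. The right side is therefore at most $dH/N+o(H)$.

Fix $\theta>0$. For large $t$ it lies in the projection interval, and concavity gives the standard gradient estimate

$$g_t(\theta)-g_t(\theta_t)\le\frac{\sqrt t}2\big[(\theta_t-\theta)^2-(\theta_{t+1}-\theta)^2\big]+\frac1{2\sqrt t}.$$

Summation by parts, with $(\theta_t-\theta)^2\le H^{1/4}$, bounds the total by $O(H^{3/4})$. Hence $\limsup_H\frac1H\sum_{t\le H}g_t(\theta)\le d/N$, which is the first claim with $k=1/\theta$.

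Since $\log(1+\theta G_t)\ge G_t\log(1+\theta)$, every limit point satisfies $p\log(1+\theta)-\theta\varepsilon\le d/N$ for all $\theta>0$. Maximizing over $\theta$ gives the second claim. ∎

### A.3 Proof of Theorem 6

Clearly (b) implies (c).

**(a) implies (b).** For $m\ge2$, take $\delta=1/m$ and $L_m=m^2$. Write $\rho$ as the law of $\xi_1+\dots+\xi_K$, where the $\xi_i\sim\vartheta$ are independent and $K$ is an independent geometric variable with mean $m$. Let $\pi$ be the law of $\lfloor m^2\xi_1\rfloor+1$, truncated at a level that is exceeded with probability at most $m^{-2}$.

The resulting compound geometric weights are at most $\delta$, since a strictly increasing random walk visits each integer at most once. Outside an event of probability at most $1/m$, rounding changes the rescaled sum by at most $K/m^2$. This proves (i).

The memory $N$ tends to infinity with $m$, and $G_t\le2C$ when $\|w_t\|\le1$. Theorem 1 with $k=\sqrt N$ therefore gives (ii) and (iii), with $\epsilon_m=(d+2C^2)/\sqrt N$.

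**(c) implies (a).** We proceed in three steps.

*Step 1: the optimal decisions.* Let $M(y)$ be the moment matrix of the law with mass $y$ at $0$ and mass $1-y$ at $1$. For mean $\mu$ and variance $\sigma^2$, Scarf's bound [19] is

$$\sup\mathbb E(-xw-\tau)_+=\tfrac12\Big(\sqrt{x^2\sigma^2+(x\mu+\tau)^2}-(x\mu+\tau)\Big).$$

In particular, $F$ is continuous. Minimizing this formula for $y$ near $\alpha$ gives two cases. If $y>\alpha$, cash is the unique optimal decision and $V(M(y))=2$. If $y<\alpha$, the unique optimal decision is $(1,\tau(y))$, where

$$\tau(y)=y-1+\frac{1-2\alpha}2\sqrt{\frac{y(1-y)}{\alpha(1-\alpha)}},\qquad V(M(y))=1+y+\sqrt{\frac{y(1-y)(1-\alpha)}\alpha}.$$

Suppose that the return actually equals $0$ with probability $u$, and $1$ otherwise. Let $e(y,u)$ be the expected loss of the optimal decision minus $V(M(y))$. It vanishes for $y>\alpha$. For $y<\alpha$ it equals $2+\tau(y)(1-u/\alpha)-V(M(y))$. We have $\tau(\alpha)=-1/2$, and the formula for $V(M(y))$ has value $2$ and derivative $1/(2\alpha)$ at $y=\alpha$. Therefore

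$$e(y,u)=\mathbf 1\{y<\alpha\}\frac{u-y}{2\alpha}+O\big((y-\alpha)^2+(u-\alpha)^2\big). \tag{7}$$

*Step 2: a minimum principle.* Let $v$ be a real periodic trigonometric polynomial, and suppose that $f(s)=\int v(s-s')\,\rho(ds')$ is not constant. Fix a small $\eta>0$. Draw independent returns in $\{0,1\}$ with

$$\mathbb P(w_t=0)=\alpha+\eta v(t/L_m).$$

The entries of $\hat M_t$ have variance at most $\max_ja_j^{(m)}$. Together with (i), this yields

$$\lim_{m\to\infty}\limsup_{t\to\infty}\mathbb E\big\|\hat M_t-M(\alpha+\eta f(t/L_m))\big\|=0.$$

The function $f$ has finitely many zeros in each period. Outside any fixed neighborhood of them, (ii), compactness and Step 1 force the decision to approach the unique optimal one in probability, uniformly for large $t$. The loss is continuous and bounded, and $w_t$ is independent of the decision in period $t$.

Let $H\to\infty$ and then $m\to\infty$. The time average of $\mathbb E[G_t-V(\hat M_t)]$ tends to the mean of $e(\alpha+\eta f,\alpha+\eta v)$ over a period. By (iii) and Fatou's lemma, this mean is nonpositive.

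Divide by $\eta$, let $\eta\downarrow0$ and use (7). Since a constant may be subtracted from both $v$ and $f$, we obtain

$$\int_{\text{period}}\mathbf 1\{f<b\}\,(v-f)\,ds\le0\qquad\text{for every }b\in\mathbb R.$$

If $f$ attains its minimum only at $0$ modulo the period, letting $b\downarrow f(0)$ gives

$$v(0)\le f(0). \tag{8}$$

*Step 3: Fourier transforms.* Let $\chi(\omega)=\int e^{-i\omega s}\rho(ds)$. The map $v\mapsto f$ multiplies the coefficient of $e^{i\omega s}$ by $\chi(\omega)$.

First, $\chi$ has no zeros. Suppose that $\chi(\omega)=0$. Choose an integer $l$ with $\chi(\omega/l)\ne0$, and choose $v$ so that $f(s)=-\cos(\omega s/l)$. Adding a large multiple of $\cos(\omega s)$ to $v$ leaves $f$ unchanged and violates (8).

Put $\psi=1/\chi-1$. Let $\omega_1,\dots,\omega_q$ be integer multiples of some $\omega_0>0$, and let the complex numbers $c_j$ sum to zero. For $\beta>0$, the function

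$$f(s)=\Big|\sum_jc_je^{i\omega_js}\Big|^2+\beta(1-\cos\omega_0s)$$

attains its minimum only at $0$ modulo $2\pi/\omega_0$. Obtain $v$ by dividing its coefficients by $\chi$. Applying (8) and letting $\beta\downarrow0$ gives

$$\sum_{j,l}c_j\bar c_l\,\psi(\omega_j-\omega_l)\le0.$$

By continuity, this holds for all real $\omega_j$.

We also have $\psi(0)=0$ and $\psi(-\omega)=\overline{\psi(\omega)}$. Under these conditions, Schoenberg's theorem [3] states that $e^{-s\psi}$ is positive definite for every $s>0$. By Bochner's theorem, for each $\delta\in(0,1)$ the function

$$(1+\delta\psi)^{-1}=\int_0^\infty e^{-s}e^{-s\delta\psi}\,ds$$

is the Fourier transform of a probability law $\vartheta$. Finally,

$$\sum_{j\ge1}\delta(1-\delta)^{j-1}(1+\delta\psi)^{-j}=\frac1{1+\psi}=\chi,$$

so $\rho=\sum_{j\ge1}\delta(1-\delta)^{j-1}\vartheta^{*j}$. Since $\rho\ge\delta\vartheta$, the law $\vartheta$ is supported on $[0,\infty)$. ∎
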